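# Cardinality of frequency predictable classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of total functions is $(m,n)$-predictable if an algorithm reading any $n$ distinct members of the class eventually predicts the next values of at least $m$ of them. We ask how large such a class can be, and prove the bound $\aleph_{n-m}$. One fixed polynomial-time algorithm attains this bound for $n-m=1$ in ZFC, for $n-m=2$ under Martin's axiom $\mathrm{MA}_{\aleph_2}$, and for every $n-m=k\ge 3$ under $\mathrm{MA}_{\aleph_k}$ and square principles. In Cohen extensions of models of CH the maximum is $\aleph_1$ for all $m<n$. Martin's axiom with $2^{\aleph_0}>\aleph_3$, together with the absence of a $(1,4)$-predictable class of cardinality $\aleph_3$, is equiconsistent with a Mahlo cardinal.

## 1 Introduction

A deterministic algorithm computes one function. An algorithm that may fail on some of its inputs can serve many functions at once. In frequency computation, which goes back to G. Rose [14] and B.A. Trakhtenbrot [17], an algorithm receives $n$ distinct inputs and must give at least $m$ correct answers. For instance, given rationals $x<y$, it can answer that $x$ lies below an unknown cut and $y$ lies above it. At least one answer is correct for each of the continuum many cuts.

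In inductive inference this idea was studied, for classes of recursive functions, by E. Kinber, C. Smith, M. Velauthapillai and R. Wiehagen [8] and by M. Kummer and F. Stephan [10]. K. Balodis, I. Kucevalovs and R. Freivalds [2] applied it to prediction of the next value. They observed that a frequency predictable class may contain non-recursive functions: their examples consist of the constants and $n-m$ non-recursive functions. Once such functions are admitted, the class has no obvious reason to be countable. How large can it be?

Let $k=n-m$ be the number of permitted failures. We prove that the class has at most $\aleph_k$ members (Theorem 1). The sharpness of this bound depends on $k$.

- For $k=1$ it is attained in ZFC (Theorem 2).
- For $k=2$ its sharpness is independent of $\mathrm{ZFC}+2^{\aleph_0}>\aleph_2$, and follows from $\mathrm{MA}_{\aleph_2}$ (Theorems 3 and 5).
- For $k\ge3$ it is attained under $\mathrm{MA}_{\aleph_k}$ and square principles (Theorem 5). If a Mahlo cardinal is consistent, then $\mathrm{MA}_{\aleph_k}$ alone does not suffice. For $k=3$ this large cardinal assumption is optimal (Theorem 6).

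The results under Martin's axiom rest on a combinatorial criterion for the possible cardinalities (Theorem 4). All our upper bounds hold for non-recursive predictors as well. All our examples consist of $\{0,1\}$-valued functions and use the same polynomial-time algorithm.

The closest earlier work concerns covering by graphs of functions. W. Kubiś and B. Vejnar [9] proved, by forcing and absoluteness, that countably many 1-Lipschitz maps of the Cantor space and their inverses can cover an uncountable square. U. Abraham and S. Geschke [1] studied coverings by continuous maps of several variables. S. Shelah [15] showed that the sizes of squares inside Borel sets depend on the model of set theory. A predicted function depends on the other inputs through a contraction, since only their earlier values are available. Thus Theorem 2 gives a direct construction for the theorem of [9], with computable contractions. Theorem 5 extends it, under the stated hypotheses, to $k$ variables and cardinality $\aleph_k$.

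Our combinatorial arguments draw on work about S. Ditor's problem on lattices with finite principal ideals. L. Notaro used squares to construct such lattices [12] and the collapse of a Mahlo cardinal to exclude them [13]. With countable principal ideals, however, the corresponding semilattices exist in ZFC in every dimension, as F. Wehrung proved [18]. Our criterion also allows countable sets, and the obstruction we find comes from an additional requirement of linear ordering. S. Ben-David et al. [3] obtained an independence result involving the cardinals $\aleph_k$ in statistical learning, where the learners are not required to be algorithms.

We write $f[t]=\langle f(0),\dots,f(t-1)\rangle$. "Almost all" means all but finitely many, and finite sets count as countable. For standard facts about forcing we refer to [6].

**Definition 1.** *A predictor with $n$ inputs is a tuple $F=(F_1,\dots,F_n)$ of partial maps. It succeeds on $f_j$ in a tuple $(f_1,\dots,f_n)$ of total functions $N\to N$ if*
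$$F_j(f_1[t],\dots,f_n[t])=f_j(t)$$
*for almost all $t$.*

**Definition 2.** [2] *Let $1\le m\le n$. A predictor $(m,n)$-predicts a class $U$ if it succeeds on at least $m$ members of every $n$-tuple of distinct functions from $U$. The class is $(m,n)$-predictable if some partial recursive predictor does so.*

## 2 Results

**Lemma 1.** *If some predictor $(m,m+k)$-predicts an infinite class $U$, then some predictor $(1,k+1)$-predicts a cofinite subclass of $U$.*

**Proof.** Remove $m-1$ functions from $U$ and use them as fixed inputs. At most $k$ of the other $k+1$ inputs can fail. The new predictor need not be recursive. □

**Kuratowski's free set theorem.** [11, 5] Let $|X|\ge\aleph_{i+k+1}$, and let $\Phi$ assign a set of cardinality at most $\aleph_i$ to every $k$-element subset of $X$. Then there is a $(k+1)$-element set $s\subseteq X$ such that $x\notin\Phi(s\setminus\{x\})$ for every $x\in s$.

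**Theorem 1.** *If some predictor $(m,n)$-predicts $U$, then $|U|\le\aleph_{n-m}$.*

**Proof.** By Lemma 1 we may assume that $m=1$ and $n=k+1$. For a $k$-element set $a\subseteq U$, let $\Phi(a)$ consist of the functions $f\notin a$ on which the predictor succeeds in some tuple listing $a\cup\{f\}$. Such an $f$ is determined by the arrangement of the tuple and a sufficiently long initial segment of $f$. Hence $\Phi(a)$ is countable. If $|U|\ge\aleph_{k+1}$, Kuratowski's theorem gives a tuple with no success. □

Can the class be uncountable at all? We describe an algorithm $P$ that reads a value 1 of one function as an announcement of what the others are about to do.

A *list* is a nonempty finite sequence $w=(s_1,\dots,s_r)$ of binary strings, which may be empty. Its *size* is $|w|=r+|s_1|+\dots+|s_r|$. Its *tails* are the lists $(s_i,\dots,s_r)$, including $w$ itself. By $w/f$ we denote the longest tail of $w$ whose first string is an initial segment of $f$. If there is no such tail, $w/f$ is undefined.

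Divide $N$ into consecutive blocks numbered $b=1,2,\dots$. Block $b$ has one place $\langle b,w\rangle$ for every list of size at most $b$. Larger lists come first, and lists of equal size are ordered lexicographically.

**Algorithm $P$.** To predict $f_j(t)$, where $t$ lies in block $b$, find the first place $\langle b,w\rangle<t$ of this block at which some input has the value 1. If there is such a place and $t=\langle b,w/f_j\rangle$, answer 1. In all other cases answer 0.

The strings involved have length at most $b-1\le t$, so $w/f_j$ is determined by $f_j[t]$. Block $b$ has $(3^b-1)/2\le 3t+1$ places, so $P$ runs in polynomial time. The algorithm accepts any number of inputs and ignores their order.

We say that a $\{0,1\}$-valued function *shows* $w$ in block $b$ if $\langle b,w\rangle$ is the only place of the block where it equals 1. It is *silent* in the block if it equals 0 throughout. The same terms apply to finite strings covering the block.

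**Lemma 2.** *$P$ makes no error on an input $f$ in block $b$ in each of the following cases:*

*1) all inputs are silent;*

*2) some input shows $w$, every input is silent or shows a tail of $w$, and either $f$ shows $w/f\ne w$, or $f$ is silent and $w/f$ is undefined.*

**Proof.** The first case is clear. In the second case the first 1 in the block occurs at $\langle b,w\rangle$. Up to and including this place, both $f$ and the predictions are 0. Afterwards both are 1 exactly at $\langle b,w/f\rangle$, if that place is defined. □

**Theorem 2.** *There is a class of $\aleph_1$ functions $N\to\{0,1\}$ which $P$ $(m,m+1)$-predicts for every $m\ge1$.*

**Proof.** We construct functions $f_\alpha$ for $\alpha<\omega_1$. In almost every block $b$ the function $f_\alpha$ will show a list $w_\alpha(b)$, and the following will hold:

(a) $b-|w_\alpha(b)|\to\infty$;

(b) for each $\beta\le\alpha$ and almost all $b$ we have $w_\alpha(b)/f_\beta=w_\beta(b)$, and this tail is proper if $\beta<\alpha$.

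*Basis.* In every block, $f_0$ shows the list consisting of the empty string.

*Inductive step.* Enumerate the ordinals below $\alpha$ as $\beta_0,\beta_1,\dots$, allowing repetitions, and put $\gamma_i=\max(\beta_0,\dots,\beta_i)$. Choose $b_0<b_1<\cdots$ such that for all $b\ge b_i$ and $j\le i$ the lists $w_{\beta_j}(b)$ are defined and
$$w_{\gamma_i}(b)/f_{\beta_j}=w_{\beta_j}(b),\qquad |w_{\gamma_i}(b)|\le b-2i-1 .$$
Let $f_\alpha$ be silent before block $b_0$. For $b_i\le b<b_{i+1}$, let it show the list $w_\alpha(b)$ obtained by putting the string $f_\alpha[i]$ in front of $w_{\gamma_i}(b)$. This string is already defined, since $i\le b-1$.

We have $|w_\alpha(b)|\le b-i$, which gives (a). Condition (b) is clear for $\beta=\alpha$. If $\beta<\alpha$, then $w_\beta(b)$ is a proper tail of $w_\alpha(b)$ for almost all $b$. In particular $f_\alpha\ne f_\beta$. So for large $i$ the new string $f_\alpha[i]$ is not an initial segment of $f_\beta$, and (b) follows.

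In a tuple of these functions, let $f_\alpha$ have the largest index. By (b) and Lemma 2, $P$ succeeds on all the other members. □

By Theorem 1, this class is not a union of countably many deterministically predictable classes, even if oracles are allowed.

Does a second failure permit a larger class? It need not, however large the continuum is. The next proof is a standard $\Delta$-system argument; compare the result on squares in Cohen extensions in [15].

**Theorem 3.** *After adding any number of Cohen reals to a model of CH, every class $(m,n)$-predicted by some predictor has cardinality at most $\aleph_1$.*

**Proof.** Suppose that in $V[G]$ a predictor $F$ $(m,n)$-predicts a class of distinct functions $f_\alpha$, $\alpha<\omega_2$. For a set $D\in V$ of coordinates, let $V_D$ be the extension by the Cohen reals indexed by $D$. Choose in $V$ countable sets $D_\alpha$, each supporting a name for $f_\alpha$ and a fixed name for $F$. By CH we may assume that they form a $\Delta$-system with root $D$.

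Since $V_D$ satisfies CH, we can choose distinct $f_{\alpha_1},\dots,f_{\alpha_n}$ outside $V_D$. Say $F$ succeeds on $f_{\alpha_1}$ in this tuple. Then $f_{\alpha_1}$ can be recovered from $F$, a finite string and the other inputs. It therefore belongs both to $V_{D_{\alpha_1}}$ and to $V_{D\cup D_{\alpha_2}\cup\dots\cup D_{\alpha_n}}$. These extensions are mutually generic over $V_D$, so $f_{\alpha_1}\in V_D$, a contradiction. □

To obtain larger classes we must account for a restriction that the proof of Theorem 1 ignores. When two tuples first become different, they cannot differ in a coordinate that is correctly predicted in both. This imposes an order on the functions.

**Definition 3.** *A $k$-system on a set $X$ is a family $\mathcal L$ of linear orders of $X$ such that, for every nonempty finite $A\subseteq X$:*

*1) the set $T(A)=\{\max_L A: L\in\mathcal L\}$ has at most $k$ elements;*

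*2) $A$ is contained in a countable initial segment $I(A)$ of some order $L_A\in\mathcal L$.*

In the language of [4], $T(A)$ is the set of extreme points of $A$ in the convex geometry generated by $\mathcal L$. We regard the choices of $I(A)$ and $L_A$ as part of the system. Note that
$$x\notin I(A)\ \text{ implies }\ x\in T(A\cup\{x\}).\tag{1}$$

Recall that $\mathrm{MA}_\kappa$ provides, in every partial order with the countable chain condition (ccc), a filter meeting any given $\kappa$ dense sets. MA asserts this for all $\kappa<2^{\aleph_0}$.

**Theorem 4.** *Let $\kappa$ be an uncountable cardinal and let $k\ge1$.*

*1) If, for some $m$, some predictor $(m,m+k)$-predicts a class of cardinality $\kappa$, then there is a $k$-system on $\kappa$.*

*2) If there is a $k$-system on $\kappa$ and $\mathrm{MA}_\kappa$ holds, then there is a class of $\kappa$ functions $N\to\{0,1\}$ which $P$ $(m,m+k)$-predicts for every $m\ge1$.*

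**Proof.** 1) By Lemma 1, some $F$ $(1,k+1)$-predicts a class $X$ of cardinality $\kappa$. Give each $(k+1)$-element set $s\subseteq X$ to $F$ in lexicographic order. Choose $c(s)\in s$ and $\tau(s)\in N$ such that the predictions for $c(s)$ are correct at all $t\ge\tau(s)$. For finite $A\subseteq X$ put
$$E(A)=A\setminus\{c(s): s\subseteq A,\ |s|=k+1\}.$$
Then $|E(A)|\le k$, and $E(A)\cap B\subseteq E(B)$ whenever $B\subseteq A$.

By a *model* we mean a countable elementary submodel of a fixed large $H(\theta)$ containing $X$, $c$ and $\tau$. We claim that for every model $M$ and every finite $A\subseteq X$,
$$A\not\subseteq M\ \text{ implies }\ E(A)\not\subseteq M.\tag{2}$$
Choose $\ell$ above all $\tau(s)$ with $s\subseteq A$, and so large that the strings $x[\ell]$, $x\in A$, are distinct. By elementarity there is a map $\pi:A\to X\cap M$ which fixes $A\cap M$ pointwise and satisfies
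$$\pi(x)[\ell]=x[\ell],\qquad c(\pi s)=\pi(c(s)),\qquad \tau(\pi s)=\tau(s)$$
for all $x\in A$ and all $(k+1)$-element $s\subseteq A$. Indeed, these finitely many requirements on a tuple have parameters in $M$, and $A$ itself satisfies them. The map $\pi$ is injective, preserves the lexicographic order, and is not the identity.

Let $t$ be least such that $x(t)\neq\pi(x)(t)$ for some $x\in A$, and fix this $x$. Then $x\notin M$ and $t\ge\ell$. Suppose that $x=c(s)$ for some $s\subseteq A$. At time $t$ the predictor receives the same data from $s$ and from $\pi s$, and it predicts both $x(t)$ and $\pi(x)(t)$ correctly. This is impossible. So $x\in E(A)$, which proves (2).

Fix a model $M_0$ and put $Y=X\setminus M_0$. Then $|Y|=\kappa$, and by (2) we have $E(A)\ne\emptyset$ for every nonempty finite $A\subseteq Y$. Call a linear order *good* if $\max B\in E(B)$ for every nonempty finite subset $B$ of its domain.

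For every model $M$, each finite $A\subseteq Y$ has a good order in which $A\cap M$ is an initial segment. To obtain it, choose the largest element from $E(A)\setminus M$ if $A\not\subseteq M$, and from $E(A)$ otherwise. Then continue with the remaining elements. By compactness, $Y$ has a good order in which $Y\cap M$ is an initial segment. Every finite subset of $Y$ lies in a model, so these orders form a $k$-system on $Y$.

2) We use finite approximations, as in [9]. A *condition* $p$ consists of a finite set $A_p\subseteq\kappa$ and distinct binary strings $\sigma^p_x$, $x\in A_p$, of a common length $\ell_p$. Here $\ell_p$ must be the first place of a block. A condition $q$ *extends* $p$ if:

- $A_q\supseteq A_p$, $\ell_q\ge\ell_p$, and $\sigma_x^q$ extends $\sigma_x^p$ for every $x\in A_p$;
- whenever $B\subseteq A_p$ and $x\in B\setminus T(B)$, the algorithm $P$ with inputs $(\sigma^q_y)_{y\in B}$ predicts $\sigma^q_x(t)$ correctly for $\ell_p\le t<\ell_q$.

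This relation is transitive. We can extend any condition by a block in which all its strings are silent. At the same time we can add a new index, giving it a string that ends in 1. Hence the sets $\{p:x\in A_p,\ \ell_p>t\}$ are dense.

To verify the ccc, consider uncountably many conditions. We may assume that their index sets form a $\Delta$-system with root $R$, and that they have the same length $\ell$ and the same strings on $R$. Choose $L\in\mathcal L$ with a countable initial segment $I\supseteq R$. Choose two of the conditions, $p$ and $q$, such that $A_p\setminus R$ is nonempty and disjoint from $I$. Write
$$A_p\setminus R=\{x_1>_L\dots>_Lx_r\},\qquad w_i=(\sigma^p_{x_i},\dots,\sigma^p_{x_r}).$$
Take a block $b\ge|w_1|$ beginning at or after $\ell$. Prolong all strings of $p$ and $q$ by zeros to the end of this block, except that the string of each $x_i$ shows $w_i$ in block $b$. The resulting strings $\sigma_x$, $x\in A_p\cup A_q$, are distinct, so they form a condition. It extends $q$, because all strings indexed by $A_q$ are silent in the new blocks.

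To see that it extends $p$, let $B\subseteq A_p$ and $x\in B\setminus T(B)$. Only block $b$ needs attention, and only if $B\not\subseteq R$. In this case $\max_LB=x_h$ for some $h$, and $x\ne x_h$. The string of $x_h$ shows $w_h$, and every string indexed by $B$ is silent or shows a tail of $w_h$. The strings of $p$ are distinct and equally long. Therefore $w_h/\sigma_x=w_i\ne w_h$ if $x=x_i$, and $w_h/\sigma_x$ is undefined if $x\in R$. Lemma 2 applies, and the ccc follows.

By $\mathrm{MA}_\kappa$, some filter meets all the dense sets above. It defines distinct total functions $f_x$, $x<\kappa$. On any finite tuple $(f_x)_{x\in B}$, the algorithm $P$ can fail only at the indices in $T(B)$. □

Thus, for uncountable $\kappa$ satisfying $\mathrm{MA}_\kappa$, the existence of an $(m,n)$-predictable class of cardinality $\kappa$ depends only on $n-m$, and no predictor does better than $P$. It remains to ask whether there is a $k$-system on $\omega_k$. For $k=1$ the natural order of $\omega_1$ suffices.

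The principle $\square_\lambda$ asserts that there are closed unbounded sets $C_\gamma\subseteq\gamma$ of order type at most $\lambda$, for the limit ordinals $\gamma<\lambda^+$, such that $C_\mu=C_\gamma\cap\mu$ whenever $\mu<\gamma$ is a limit point of $C_\gamma$.

**Jensen's theorems on squares.** [7] In the constructible universe, $\square_\lambda$ holds for every uncountable cardinal $\lambda$. If $\square_{\omega_2}$ fails, then $\omega_3$ is a Mahlo cardinal in the constructible universe.

**Theorem 5.** *Let $k\ge2$. Assume $\mathrm{MA}_{\aleph_k}$, and assume $\square_{\omega_j}$ for $2\le j<k$. Then there is a class of $\aleph_k$ functions $N\to\{0,1\}$ which $P$ $(m,m+k)$-predicts for every $m\ge1$.*

For $k=2$ no square principle is assumed. The hypotheses hold for all $k$ at once in a ccc extension of the constructible universe satisfying $\mathrm{MA}+2^{\aleph_0}>\aleph_\omega$. So it is consistent that Theorem 1 is sharp for all $m<n$.

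The plan is to pass from $\lambda$ to $\lambda^+$ at the cost of one additional maximum. We use a set-valued form of S. Todorcevic's function $\rho$ [16]. Semilattice-valued functions of this kind appear in [12]. We include a proof of the version we need.

**Lemma 3.** *Let $\lambda$ be an uncountable cardinal, and suppose that (i) $\square_\lambda$ holds, or (ii) $\lambda=\omega_1$. There are sets $\rho(\alpha,\beta)\subseteq\lambda$ for $\alpha\le\beta<\lambda^+$, finite in case (i) and countable in case (ii), such that:*

*1) $\rho(\alpha,\beta)=\emptyset$ if and only if $\alpha=\beta$;*

*2) $\rho(\alpha,\beta)\cup\rho(\beta,\gamma)=\rho(\alpha,\gamma)\cup\rho(\beta,\gamma)$ whenever $\alpha\le\beta\le\gamma$;*

*3) $\{\alpha\le\gamma:\rho(\alpha,\gamma)\subseteq I\}$ is countable for every $\gamma$ and every countable $I$.*

**Proof.** For limit $\gamma$ take closed unbounded sets $C_\gamma\subseteq\gamma$ of order type at most $\lambda$, forming a square sequence in case (i). Put $C_{\gamma+1}=\{\gamma\}$. For $\xi\in C_\gamma$ let $K_\gamma(\xi)=C_\gamma\cap[\mu,\xi]$. In case (i), $\mu$ is the largest limit point of $C_\gamma$ not exceeding $\xi$, or 0 if there is none. In case (ii), $\mu=0$. Thus $K_\gamma(\xi)$ is finite in case (i) and countable in case (ii).

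We define $\rho$ by recursion on its second argument. Put $\rho(\gamma,\gamma)=\emptyset$ and
$$d_\gamma(\xi)=\{\operatorname{otp}(C_\gamma\cap\eta):\eta\in K_\gamma(\xi)\}\ \cup\bigcup_{\eta\le\zeta\text{ in }K_\gamma(\xi)}\rho(\eta,\zeta),$$
where otp denotes order type. For $\alpha<\gamma$ put
$$\rho(\alpha,\gamma)=\rho(\alpha,\alpha')\cup d_\gamma(\alpha'),\qquad\text{where }\alpha'=\min(C_\gamma\setminus\alpha).$$
The bounds on size and property 1) are immediate. If $\alpha<\gamma$ and $\rho(\alpha,\gamma)\subseteq I$, then $\operatorname{otp}(C_\gamma\cap\alpha')\in I$ and $\rho(\alpha,\alpha')\subseteq I$. This leaves countably many possibilities for $\alpha'$, so 3) follows by induction.

We prove 2) by induction on $\gamma$. We may assume $\beta<\gamma$. Let $\beta'=\min(C_\gamma\setminus\beta)$, and write $\equiv$ for equality outside the set $\rho(\beta,\gamma)=\rho(\beta,\beta')\cup d_\gamma(\beta')$. By the induction hypothesis, $\rho(\alpha,\beta)\equiv\rho(\alpha,\beta')$, and also $\rho(\alpha,\eta)\equiv\rho(\alpha,\beta')$ for every $\eta\ge\alpha$ in $K_\gamma(\beta')$.

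If $\alpha'\in K_\gamma(\beta')$, then $d_\gamma(\alpha')\subseteq d_\gamma(\beta')$, so $\rho(\alpha,\gamma)\equiv\rho(\alpha,\alpha')\equiv\rho(\alpha,\beta')$. Otherwise we are in case (i), and $\mu=\min K_\gamma(\beta')$ is a limit point of $C_\gamma$ above $\alpha'$. Since $C_\mu=C_\gamma\cap\mu$, we get $\rho(\alpha,\gamma)=\rho(\alpha,\mu)\equiv\rho(\alpha,\beta')$. Either way, $\rho(\alpha,\gamma)\equiv\rho(\alpha,\beta)$. □

**Lemma 4.** *There is a 2-system on $\omega_2$. If there is a $k$-system on an uncountable cardinal $\lambda$ and $\square_\lambda$ holds, then there is a $(k+1)$-system on $\lambda^+$.*

**Proof.** For the first assertion, let $\lambda=\omega_1$, let $\mathcal L$ consist of its natural order, and use case (ii) of Lemma 3. For the second, let $\mathcal L$ be the given system and use case (i).

Fix $L\in\mathcal L$. Let $r(\alpha,\beta)$ be the least initial segment of $L$ containing $\rho(\alpha,\beta)$. These segments are linearly ordered by inclusion and satisfy property 2) of Lemma 3. For $\delta<\lambda^+$ define an order $L^\delta$ of $\lambda^+$ as follows. The ordinals $\alpha\le\delta$ come first. They are ordered by inclusion of the segments $r(\alpha,\delta)$, with ties resolved by the natural order. The remaining ordinals follow in their natural order. We show that the orders $L^\delta$, for all $L$ and $\delta$, form the required system.

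It suffices to consider a finite set $A$ with at least two elements. Let $\beta$ be its largest ordinal. Suppose that its $L^\delta$-maximum is $\alpha\ne\beta$. Then $\delta\ge\beta$ and $r(\alpha,\delta)\supsetneq r(\beta,\delta)$. By property 2), for every $\eta\in A$, if either of $r(\eta,\beta)$ and $r(\eta,\delta)$ properly contains $r(\beta,\delta)$, then these two segments are equal. Consequently $\alpha$ is also the $L^\beta$-maximum of $A$. So every maximum of $A$ is either $\beta$ or an $L^\beta$-maximum for some $L\in\mathcal L$.

For the first assertion this gives at most two maxima. For the second, consider
$$D=\bigcup_{\eta\in A}\rho(\eta,\beta),$$
which is then finite and nonempty. The $L^\beta$-maximum of $A$ is the largest ordinal $\eta\in A$ with $\max_LD\in\rho(\eta,\beta)$. There are at most $k$ possibilities for $\max_LD$, so $A$ has at most $k+1$ maxima.

In both cases $D$ lies in a countable initial segment $I$ of some $L\in\mathcal L$. Then $\{\eta\le\beta:\rho(\eta,\beta)\subseteq I\}$ is a countable initial segment of $L^\beta$ containing $A$. □

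**Proof of Theorem 5.** By Lemma 4 and induction there is a $k$-system on $\omega_k$. Apply part 2) of Theorem 4. □

Could the square principles be omitted for three failures, as they were for two?

**Theorem 6.** *The following theories are equiconsistent:*

*1) ZFC + "there is a Mahlo cardinal";*

*2) ZFC + MA + $2^{\aleph_0}>\aleph_3$ + "no $(1,4)$-predictable class has cardinality $\aleph_3$".*

*If they are consistent, then it is also consistent with $\mathrm{MA}+2^{\aleph_0}>\aleph_\omega$ that, for all $k\ge3$ and $m\ge1$, every class $(m,m+k)$-predicted by some predictor has cardinality at most $\aleph_{k-1}$.*

We first show that ccc forcing cannot create a $k$-system, and that it is enough to consider $k=3$.

**Lemma 5.** *If there is a $k$-system on $\kappa$ in a ccc extension, then there is one in the ground model.*

**Proof.** We may assume that a ccc complete Boolean algebra forces the existence of the system. Fix names $\dot L_A$ and $\dot I(A)$, and an ultrafilter $\mathcal U$ on this algebra in the ground model. Put $x<_Ay$ if the Boolean value of "$x$ precedes $y$ in $\dot L_A$" belongs to $\mathcal U$. Each $<_A$ is a linear order.

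If a finite set had $k+1$ different maxima in these orders, a finite meet of members of $\mathcal U$ would force the same for the orders $\dot L_A$. This is impossible. Moreover, if $x\le_Aa$ for some $a\in A$, then some condition forces $x\in\dot I(A)$. By the ccc there are only countably many such $x$. □

**Lemma 6.** *Let $k\ge1$. If there is a $(k+1)$-system on $\omega_{k+1}$, then there is a $k$-system on $\omega_k$.*

**Proof.** Choose $z<\omega_{k+1}$ outside all the sets $I(B)$ with $B\subseteq\omega_k$, and let $Y=\omega_k\setminus I(\{z\})$. For each order $L$ of the system, define an order $L'$ of $Y$. The points below $z$ in $L$ come first, ordered by $L_{\{z\}}$. The others follow, ordered by $L$.

Let $B\subseteq Y$ be finite and nonempty. Its $L'$-maximum is the maximum of $B\cup\{z\}$ in $L$ or in $L_{\{z\}}$. So it lies in $T(B\cup\{z\})\setminus\{z\}$, which by (1) has at most $k$ elements. For $L=L_{B\cup\{z\}}$, the set $Y\cap I(B\cup\{z\})$ is a countable initial segment of $L'$ containing $B$. Finally, $|Y|=\aleph_k$. □

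The next lemma follows the outline of [13], one cardinal higher: we pass to an inaccessible stage of the collapse and study one point added later. Claim 1 below is analogous to [13, Theorem 2.6]. The contradiction comes from a tree of conditions that defeats every linear order of a suitable set of size $\aleph_1$.

**Lemma 7.** *Suppose that $V$ satisfies CH, $\kappa$ is Mahlo, and $G$ is generic for the Lévy collapse $\operatorname{Coll}(\omega_2,{<}\kappa)$. Then in $V[G]$ there is no 3-system on $\omega_3=\kappa$.*

**Proof.** Suppose that there is one. The collapse has the $\kappa$-chain condition. Hence, for a closed unbounded set of $\delta<\kappa$ in $V$, we have $I(A)\subseteq\delta$ for all finite $A\subseteq\delta$, and the restrictions of $T$ and $I$ to finite subsets of $\delta$ belong to $W=V[G\cap\operatorname{Coll}(\omega_2,{<}\delta)]$. Fix such a $\delta$ that is inaccessible in $V$.

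The model $W$ satisfies CH and $\delta=\omega_3$. Further, $V[G]$ is an extension of $W$ by a forcing in which all descending sequences of length at most $\omega_1$ have lower bounds. This forcing preserves $\omega_1$ and $\omega_2$. We work in $W$, below a condition forcing that we have a 3-system with the given restrictions of $T$ and $I$.

In a generic extension, call a linear order of a subset of $\delta$ *safe* if
$$\max B\in T(B\cup\{\delta\})$$
for every nonempty finite subset $B$ of its domain. Restrictions of safe orders are safe.

*Claim 1. Every set $S\subseteq\delta$ of size $\aleph_1$ in $W$ has a linear order in $W$ which is forced to become safe after removal of countably many points.*

Apply Kuratowski's theorem in $W$, with $i=k=1$. It gives distinct $u,v\in\delta\setminus S$ such that $u\notin I(B\cup\{v\})$ and $v\notin I(B\cup\{u\})$ for all finite $B\subseteq S$. For distinct $x,y\in S$, the set $T(\{x,y,u,v\})$ contains $u$ and $v$ by (1). So it contains at most one of $x,y$. Write $x\prec y$ if it contains $y$. This relation belongs to $W$.

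In a generic extension, let $A\supseteq\{u,v\}$ be finite. For distinct $x,y\in S\setminus I(A)$, the larger of $x,y$ in $L_A$ is the $L_A$-maximum of $\{x,y,u,v\}$. Therefore $\prec$ coincides with $L_A$ on $S\setminus I(A)$.

Taking $A=\{u,v\}$ shows that $\prec$ linearly orders $S\setminus I(\{u,v\})$. Extend this order in $W$ to a linear order of $S$. Taking $A=\{u,v,\delta\}$ shows that the result is safe outside $I(\{u,v\})\cup I(\{u,v,\delta\})$.

*Claim 2. If $C\in W$ is countable, then no linear order of $\delta\setminus C$ belonging to $W$ is safe in a generic extension.*

Such an order has $\aleph_3$ points in $W$, so some point $y$ has at least $\aleph_2$ predecessors. This remains true in the extension. There Kuratowski's theorem, with $i=0$ and $k=1$, gives distinct predecessors $x,x'$ of $y$ such that
$$x\notin I(\{x',y,\delta\}),\qquad x'\notin I(\{x,y,\delta\}).$$
Also $\delta\notin I(\{x,x',y\})$. By (1), the set $T(\{x,x',y,\delta\})$ contains $x$, $x'$ and $\delta$. If the order were safe, it would contain $y$ as a fourth element.

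*Claim 3. For every condition $q$ and countable $C\in W$ there is a finite $A\subseteq\delta\setminus C$ such that each linear order of $A$ is forced to be unsafe by some extension of $q$.*

Otherwise every finite subset of $\delta\setminus C$ has an order which $q$ forces to be safe. By compactness in $W$, there is an order of $\delta\setminus C$ all of whose finite restrictions $q$ forces to be safe. This contradicts Claim 2.

Now construct in $W$ a tree of height $\omega_1$. Each node $\nu$ carries a condition $q_\nu$ and a finite set $A_\nu$. Given $q_\nu$, obtain $A_\nu$ from Claim 3, taking for $C$ the union of the sets attached to the predecessors of $\nu$. For every linear order of $A_\nu$, give $\nu$ an immediate successor whose condition extends $q_\nu$ and forces this order to be unsafe. At a countable limit level, continue every branch by one node carrying a lower bound of its conditions.

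By CH the tree has $\aleph_1$ nodes. Apply Claim 1 to $S=\bigcup_\nu A_\nu$, obtaining an order $<_S$. Follow the branch that, at each node $\nu$, takes the successor corresponding to the restriction of $<_S$ to $A_\nu$. This branch belongs to $W$ and has length $\omega_1$, so its conditions have a lower bound. That condition forces $<_S$ to be unsafe on uncountably many pairwise disjoint finite sets. A countable set cannot meet all of them, which contradicts the choice of $<_S$. □

**Proof of Theorem 6.** In a model of the second theory, $\square_{\omega_2}$ fails by Theorem 5. By Jensen's theorem there is a Mahlo cardinal in its constructible universe.

Conversely, suppose that there is a Mahlo cardinal. Passing to the constructible universe, we may assume GCH. Perform the collapse of Lemma 7, and then force $\mathrm{MA}+2^{\aleph_0}=\aleph_{\omega+1}$ by the usual ccc iteration. By Lemma 5, the final model has no 3-system on $\omega_3$. By Lemma 6, it has no $k$-system on $\omega_k$ for any $k\ge3$. By part 1) of Theorem 4, for these $k$ no predictor $(m,m+k)$-predicts a class of cardinality $\aleph_k$. □

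In this last model the largest cardinalities for one, two and three failures are exactly $\aleph_1$, $\aleph_2$ and $\aleph_2$. We have not determined its exact maxima for four or more failures.

## References

1. Uri Abraham, Stefan Geschke. Covering $\mathbb R^{n+1}$ by graphs of $n$-ary functions and long linear orderings of Turing degrees. *Proceedings of the American Mathematical Society,* vol. 132, pp. 3367–3377, 2004.
2. Kaspars Balodis, Ilja Kucevalovs, Rūsiņš Freivalds. Frequency prediction of functions. *Lecture Notes in Computer Science,* vol. 7119, pp. 76–83, 2012.
3. Shai Ben-David, Pavel Hrubeš, Shay Moran, Amir Shpilka, Amir Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence,* vol. 1, pp. 44–48, 2019.
4. Paul H. Edelman, Robert E. Jamison. The theory of convex geometries. *Geometriae Dedicata,* vol. 19, pp. 247–270, 1985.
5. Paul Erdős, András Hajnal, Attila Máté, Richard Rado. *Combinatorial Set Theory: Partition Relations for Cardinals.* North-Holland, 1984.
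6. Thomas Jech. *Set Theory.* Third millennium edition, Springer, 2003.
7. Ronald B. Jensen. The fine structure of the constructible hierarchy. *Annals of Mathematical Logic,* vol. 4, pp. 229–308, 1972.
8. Efim Kinber, Carl H. Smith, Mahendran Velauthapillai, Rolf Wiehagen. On learning multiple concepts in parallel. *Journal of Computer and System Sciences,* vol. 50, pp. 41–52, 1995.
9. Wiesław Kubiś, Benjamin Vejnar. Covering an uncountable square by countably many continuous functions. *Proceedings of the American Mathematical Society,* vol. 140, pp. 4359–4368, 2012.
10. Martin Kummer, Frank Stephan. Inclusion problems in parallel learning and games. *Proceedings of COLT 1994,* pp. 287–298, 1994.
11. Kazimierz Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae,* vol. 38, pp. 14–17, 1951.
12. Lorenzo Notaro. Ladders and squares. arXiv:2505.00414, 2025.
13. Lorenzo Notaro. A solution to Ditor's problem. arXiv:2606.28844, 2026.
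14. Gene F. Rose. An extended notion of computability. *Abstracts of International Congress for Logic, Methodology and Philosophy of Science,* p. 14, 1960.
15. Saharon Shelah. Borel sets with large squares. *Fundamenta Mathematicae,* vol. 159, pp. 1–50, 1999.
16. Stevo Todorcevic. *Walks on Ordinals and Their Characteristics.* Birkhäuser, 2007.
17. Boris A. Trakhtenbrot. On the frequency computation of functions. *Algebra i Logika,* vol. 2, pp. 25–32, 1964 (Russian).
18. Friedrich Wehrung. Large semilattices of breadth three. *Fundamenta Mathematicae,* vol. 208, pp. 1–21, 2010.
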